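# How Many Steps Does Introspection Save in Multi-Agent Epistemic Reasoning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Holliday, and Zhang showed that adding the introspection axioms $\mathsf 4$ and $\mathsf 5$, or the axiom $\mathsf B$, to multi-agent $\mathsf K$ or $\mathsf{KD}$ yields no new agent-alternating theorems. We determine what these axioms contribute instead. We count the lines of Hilbert-style derivations for a fixed finite set of at least two agents, with every propositional tautology an axiom and no limit on the size of a line. The fifteen logics of the modal cube then fall into three groups. In the five logics containing $\mathsf B$, including $\mathsf{S5}$, *every* theorem of size $n$ has a derivation with $O(n^4)$ lines. In $\mathsf{K45}$ and $\mathsf{KD45}$, a polynomial bound holds if and only if $\mathrm{PSPACE}\subseteq\mathrm{NP}/\mathrm{poly}$. In the other eight, Hrubeš's method gives an exponential lower bound. Both lower bounds already hold for agent-alternating theorems of $\mathsf K$. The three groups correspond to quantified, co-nondeterministic, and monotone circuits, respectively. Finally, $\mathsf{S5}$ with common knowledge has a polynomial bound on lines if and only if $\mathrm{PSPACE}=\mathrm{EXP}$.

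## 1 Introduction

An axiom can matter to a reasoner by supplying new conclusions or by supplying shorter routes to old ones. Ding, Holliday, and Zhang [5] examined the first possibility for the introspection axioms of epistemic logic. They observed that familiar multi-agent arguments use only *agent-alternating* formulas, such as $\Box_a\Box_b\Box_ap$. On these formulas, they proved, $\mathsf K$, $\mathsf{K4}$, $\mathsf{K5}$, $\mathsf{K45}$, and $\mathsf{KB}$ have the same theorems, as do their extensions by $\mathsf D$ (see also [14]). The complexity of theoremhood suggests a similar moral. With two agents, $\mathsf K$, $\mathsf T$, $\mathsf{S4}$, $\mathsf{KD45}$, and $\mathsf{S5}$ are all PSPACE-complete [7].

Here we examine the second possibility. We count the lines of a derivation in the textbook systems [6], where any propositional tautology may be written down as an axiom. This measures the modal reasoning that remains once propositional reasoning is granted. Two examples show what is at stake.

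**Deductive closure.** For a monotone Boolean function $f$, consider
$$\mathrm{Cl}_f:=\quad f(\Box p_1,\dots,\Box p_m)\to\Box f(p_1,\dots,p_m).$$
For instance, an agent who believes of each edge of some large clique that it is present believes that the graph has a large clique. Every $\mathrm{Cl}_f$ is a theorem of $\mathsf K$, and none mentions beliefs about beliefs. Yet Hrubeš [8, 9] showed that such principles can require exponentially many lines in $\mathsf K$, and even in $\mathsf{S4}$.

**Using a lemma twice.** Suppose we have derived $\mathrm{Cl}_g$ for a monotone $g$, and we want the closure principles for $g_1(\vec x):=g(\vec x,1,0)$ and $g_0(\vec x):=g(\vec x,0,1)$. The systems have no substitution rule, so the obvious method is to write the derivation out twice. Iterating this is exponentially costly. With the axiom $\mathsf B$, which is $\varphi\to\Box\Diamond\varphi$, one copy suffices. Put $\delta:=\Diamond\neg\mathrm{Cl}_{g_1}$, and write PL for propositional logic.

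1. $g(\Box\vec p,\Box\delta,\Box\neg\delta)\to\Box g(\vec p,\delta,\neg\delta)$ (the given derivation, with $\delta,\neg\delta$ replacing the last two letters)
2. $\Box\delta\wedge\Box g(\vec p,\delta,\neg\delta)\to\Box g_1(\vec p)$ (from a tautology by Nec, K, and PL)
3. $\Box\delta\to\mathrm{Cl}_{g_1}$ (from 1 and 2 by PL, as $g$ is monotone)
4. $\Box\neg\delta\to\mathrm{Cl}_{g_0}$ (from 1 in the same way)
5. $\neg\mathrm{Cl}_{g_1}\to\Box\delta$ (axiom $\mathsf B$)
6. $\mathrm{Cl}_{g_1}$ (from 3 and 5 by PL)
7. $\neg\delta$ (from 6 by Nec and PL)
8. $\mathrm{Cl}_{g_0}$ (from 4 and 7 by Nec and PL)

How far do such savings reach? Can introspection make all multi-agent derivations short, and if so, which axioms are needed?

The closest earlier work concerns a single modality. Besides his lower bounds, Hrubeš [8] obtained speed-ups between modal systems on formulas of depth one, and we do not claim the mere existence of such speed-ups as new. Jeřábek [10] proved that extended Frege simulates substitution Frege in all extensions of $\mathsf{KB}$, and in transitive logics of finite depth and width. The second example is a simple case of the first of these phenomena. He later separated the two systems for basic transitive logics of bounded branching, assuming $\mathrm{PSPACE}\neq\mathrm{NP}$ [11], and our lower bound for $\mathsf{KD45}$ is in that spirit. These results compare proof systems or exhibit hard formulas. To our knowledge, the polynomial bound for all theorems and the equivalences with inclusions between complexity classes proved below are new.

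In §2, we fix the measure of length. In §3, we determine the cost of every closure principle in every logic of the cube, up to a polynomial. In §4, we reduce arbitrary theorems to closure principles and prove the trichotomy. We also show that on agent-alternating formulas, adding only one of $\mathsf 4$ and $\mathsf 5$ to $\mathsf K$ or $\mathsf{KD}$ saves at most a factor linear in the modal depth. In §5, we add common knowledge to $\mathsf{S5}$, and in §6 we discuss the limits of the results. Appendix A draws a consequence for systems with finitely many propositional axiom schemata.

## 2 Derivations and circuits

Fix a finite set $A$ of at least two agents. Constants in our bounds may depend on $A$.

**Definition 2.1.** Formulas are built from proposition letters and $\top$ by $\neg$, $\wedge$, and $\Box_a$ for $a\in A$, with the usual abbreviations. The *size* $|\varphi|$ is the number of symbols in $\varphi$. A formula is *agent-alternating* if, whenever one occurrence of $\Box_a$ lies in the scope of another, a box of a different agent lies between them [5].

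**Definition 2.2.** A *derivation* in a logic $\mathsf L$ uses modus ponens, necessitation (Nec), all instances of tautologies, and, for each agent, the schema $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$ (K) and the defining schemata of $\mathsf L$ among
$$\mathsf D:\Box\varphi\to\Diamond\varphi,\qquad \mathsf T:\Box\varphi\to\varphi,\qquad \mathsf B:\varphi\to\Box\Diamond\varphi,$$
$$\mathsf 4:\Box\varphi\to\Box\Box\varphi,\qquad \mathsf 5:\neg\Box\varphi\to\Box\neg\Box\varphi .$$
Let $\ell_{\mathsf L}(\varphi)$ be the least number of lines in a derivation of $\varphi$. We say that $\mathsf L$ *has short derivations* if $\ell_{\mathsf L}(\varphi)$ is bounded by a polynomial in $|\varphi|$ for all theorems $\varphi$.

We divide the fifteen resulting logics as follows.

| Group | Condition | Logics |
|---|---|---|
| I | neither $\mathsf B$ nor both $\mathsf 4$ and $\mathsf 5$ | $\mathsf K,\mathsf{KD},\mathsf T,\mathsf{K4},\mathsf{KD4},\mathsf{S4},\mathsf{K5},\mathsf{KD5}$ |
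| II | $\mathsf 4$ and $\mathsf 5$ but not $\mathsf B$ | $\mathsf{K45},\mathsf{KD45}$ |
| III | $\mathsf B$ | $\mathsf{KB},\mathsf{KDB},\mathsf{KTB},\mathsf{KB5},\mathsf{S5}$ |

An *assignment* gives truth values to letters and boxed formulas, treated as independent atoms. We use three elementary facts, often tacitly.

- **(F1)** Substituting throughout a derivation gives a derivation of the same length. So any instance of a fixed theorem costs $O(1)$ lines, and $\mathsf L\subseteq\mathsf L'$ implies $\ell_{\mathsf L'}=O(\ell_{\mathsf L})$. In particular, the choice of schemata for a logic is immaterial.
- **(F2)** A tautological consequence of $k$ earlier lines costs at most $k+1$ more. Passing from $\bigwedge_{i\le k}\varphi_i\to\psi$ to $\bigwedge_{i\le k}\Box_a\varphi_i\to\Box_a\psi$ costs $O(k+1)$.
- **(F3)** In a derivation that uses neither $\mathsf T$ nor $\mathsf B$, let $\Gamma_a$ consist of the lines that are modal axioms for $a$ or come by Nec for $a$. Each is a Boolean combination of at most three formulas beginning with $\Box_a$. Every line is a tautological consequence of $\Gamma:=\bigcup_a\Gamma_a$.

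**Notation 2.3.** For a Boolean function $f$, we write $f(\vec\varphi)$ for the result of substituting $\vec\varphi$ into a propositional formula defining $f$. The choice of that formula affects each use by only $O(1)$ lines. We identify sets of bit vectors with their characteristic functions. An unindexed $\Box$ belongs to a fixed agent $a$.

**Definition 2.4.** Circuits have fan-in at most two and may use constants. Their size counts inputs and gates. For a Boolean function $f$:

- $\mathrm{mon}(f)$ is the least size of an $\{\wedge,\vee\}$-circuit for $f$, if $f$ is monotone;
- $\mathrm{con}(f)$ is the least size of a circuit $V$ with $f(\vec x)=\forall\vec y\,V(\vec x,\vec y)$;
- $\mathrm{qua}(f)$ is the least size of a circuit $V$ with $f(\vec x)=Q_1y_1\cdots Q_ky_k\,V(\vec x,\vec y)$ for some $Q_i\in\{\forall,\exists\}$.

By the standard encoding of space-bounded computations [16], functions computable in polynomial space with polynomial advice have quantified Boolean formulas of polynomial size. Conversely, quantified circuits can be evaluated in polynomial space. Since PSPACE is closed under complement, $\mathrm{PSPACE}\subseteq\mathrm{NP}/\mathrm{poly}$ therefore implies that $\mathrm{con}(f)$ is bounded by a fixed polynomial in $\mathrm{qua}(f)$.

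## 3 The cost of closure principles

Each group of logics has its own model of computation.

**Theorem 3.1.** *Let $c$ be $\mathrm{mon}$, $\mathrm{con}$, or $\mathrm{qua}$, according as $\mathsf L$ is in group I, II, or III. For all monotone $f$ with $m$ arguments, $\ell_{\mathsf L}(\mathrm{Cl}_f)=O(c(f))$, and $c(f)$ is bounded by a fixed polynomial in $\ell_{\mathsf L}(\mathrm{Cl}_f)+m$.*

*Proof.* The first bound is Proposition 3.2. The second follows from Proposition 3.3 (with $\alpha=\beta=f$) for group I, Proposition 3.4 for group II, and Proposition 5.4 for group III. ∎

**Proposition 3.2 (From circuits to derivations).** *For monotone $f$, the formula $\mathrm{Cl}_f$ can be derived in $O(\mathrm{mon}(f))$ lines in $\mathsf K$, in $O(\mathrm{con}(f))$ lines in $\mathsf{K45}$, and in $O(\mathrm{qua}(f))$ lines in $\mathsf{KB}$.*

*Proof.* In $\mathsf K$, the closure principles for inputs and constants cost $O(1)$ lines. Both $\mathrm{Cl}_{g\wedge h}$ and $\mathrm{Cl}_{g\vee h}$ follow from $\mathrm{Cl}_g$ and $\mathrm{Cl}_h$ in $O(1)$ lines. So we may proceed gate by gate.

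For $\mathsf{KB}$, let $f(\vec x)=\vec Q\vec y\,V(\vec x,\vec y)$ with $V$ of size $s$. Since $f$ is monotone,
$$f(\vec x)=\exists\vec z\,\vec Q\vec y\,\Big(\bigwedge_i(\neg z_i\vee x_i)\wedge V(\vec z,\vec y)\Big).$$
Push negations down to the quantified variables, and treat each negated variable as a new input. The matrix becomes a monotone circuit of size $O(s)$ with a pair of inputs for each quantified variable. Its closure principle costs $O(s)$ lines.

Now eliminate the quantifiers, innermost first. Each elimination replaces a monotone function $g$ by $g_1\vee g_0$ or $g_1\wedge g_0$, where $g_1$ and $g_0$ fix one pair of inputs to $(1,0)$ and $(0,1)$. The new function is monotone. The derivation displayed in §1 turns a derivation of $\mathrm{Cl}_g$ into one containing both $\mathrm{Cl}_{g_1}$ and $\mathrm{Cl}_{g_0}$, with $O(1)$ additional lines. So each quantifier costs $O(1)$, and the total is $O(s)$.

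For $\mathsf{K45}$, let $f(\vec x)=\forall\vec y\,V(\vec x,\vec y)$ with $V$ of size $s$. The idea is that an introspective agent can single out one counterexample among her alternatives, bit by bit. Choose Boolean functions $\vec h$ with $V(\vec x,\vec h(\vec x))=f(\vec x)$ for all $\vec x$. Let $\gamma_1,\dots,\gamma_r$ be the list $\vec p,\vec h(\vec p)$, so that $r\le s$, and define
$$\delta_0:=\neg V(\vec\gamma),\qquad \sigma_i:=\Diamond(\delta_{i-1}\wedge\gamma_i),\qquad \delta_i:=\delta_{i-1}\wedge(\gamma_i\leftrightarrow\sigma_i).$$
The following formulas have a joint derivation of $O(s)$ lines.

1. $\neg\Box f(\vec p)\to\Diamond\delta_0$, since $\delta_0$ is tautologically equivalent to $\neg f(\vec p)$.
2. $\Diamond\delta_{i-1}\to\Diamond\delta_i$ for $i\le r$. This is an instance of $\Diamond q\to\Diamond(q\wedge(q'\leftrightarrow\Diamond(q\wedge q')))$, which is valid on transitive Euclidean frames because $\Diamond(q\wedge q')$ has the same value at a world and at its successors.
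3. $\Box p_i\wedge\Diamond\delta_{i-1}\to\sigma_i$ for $i\le m$.
4. $\Diamond\delta_r\to\neg\Box V(\vec\sigma)$, since $\delta_r\to\neg V(\vec\sigma)$ is a tautology.
5. $V(\vec\sigma)\to\Box V(\vec\sigma)$. The two implications $\chi\to\Box\chi$ and $\neg\chi\to\Box\neg\chi$ cost $O(1)$ lines for each $\chi=\sigma_i$, and they pass through each gate of $V$ in $O(1)$ lines.

Reason propositionally from these lines, assuming $\neg\Box f(\vec p)$. We get every $\Diamond\delta_i$, hence $\neg V(\vec\sigma)$, and hence $\neg f(\sigma_1,\dots,\sigma_m)$. By (3) and monotonicity, $\neg f(\Box\vec p)$. So $\mathrm{Cl}_f$ follows in $O(s)$ further lines. ∎

For logics contained in $\mathsf{S4}$, the next proposition is Hrubeš's [8, 9]. We give a proof that also covers $\mathsf{K5}$ and $\mathsf{KD5}$.

**Proposition 3.3 (Extracting monotone circuits).** *Let $\alpha,\beta$ be propositional, and let $\vec p,\vec r,\vec s$ be disjoint lists of letters, with $\vec p$ of length $m$. Suppose $\alpha(\Box\vec p,\vec r)\to\Box\beta(\vec p,\vec s)$ has an $\ell$-line derivation in a logic of group I. Then some monotone circuit of size $O((\ell+m)^2)$ accepts $\vec x$ whenever $\exists\vec r\,\alpha(\vec x,\vec r)$ and rejects $\vec x$ whenever $\exists\vec s\,\neg\beta(\vec x,\vec s)$.*

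*Proof.* By (F1), we may assume the logic is $\mathsf{S4}$ or $\mathsf{KD5}$. Erasing the boxes of all other agents, we may assume that only $\Box$ occurs. Let $\mathcal M$ have all valuations as its worlds, with the identity relation for $\mathsf{S4}$ and the universal relation for $\mathsf{KD5}$. Every line is true throughout $\mathcal M$.

Let $U_{\vec x}$ be the least set that contains all formulas true throughout $\mathcal M$, contains $p_i$ when $x_i=1$, and is closed under the following rules:

- from $\varphi\to\psi$ and $\varphi$ to $\psi$, if the corresponding instance of K is a line;
- for $\mathsf{S4}$ only, from $\varphi$ to $\Box\varphi$, if $\Box\varphi\to\Box\Box\varphi$ is a line.

There are at most $\ell$ rules. Applying them for $\ell$ rounds gives a monotone circuit of the stated size that tests whether $\beta\in U_{\vec x}$. Every member of $U_{\vec x}$ is true at all worlds of $\mathcal M$ where $\vec p=\vec x$. This proves the claim about rejection and shows that $p_i\in U_{\vec x}$ iff $x_i=1$.

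Now suppose $\alpha(\vec x,\vec r)$ holds for certain values of $\vec r$. Let the assignment $v$ give $\vec r$ these values and $\vec p$ the values $\vec x$. For $\mathsf{KD5}$, put $v(\Box\psi)=1$ iff $\psi\in U_{\vec x}$. For $\mathsf{S4}$, put recursively $v(\Box\psi)=1$ iff $\psi\in U_{\vec x}$ and $v(\psi)=1$.

By induction, $v$ satisfies every line. The cases K, Nec, $\mathsf T$, and $\mathsf 4$ are immediate from the definitions. For $\mathsf D$, no formula is in $U_{\vec x}$ together with its negation. For $\mathsf 5$, if $\psi\notin U_{\vec x}$, then $\psi$ fails somewhere in $\mathcal M$. So $\neg\Box\psi$ is true throughout $\mathcal M$ and belongs to $U_{\vec x}$. Since $v(\Box\vec p)=\vec x$, the last line gives $\beta\in U_{\vec x}$. ∎

**Proposition 3.4 (Extracting co-nondeterministic circuits).** *For monotone $f$ with $m$ arguments, $\mathrm{con}(f)=O(\ell_{\mathsf{KD45}}(\mathrm{Cl}_f)+m)$.*

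*Proof.* Take $\Gamma$ from an $\ell$-line derivation as in (F3). Then $f(\vec x)=0$ iff some assignment satisfies $\Gamma$ and $\neg\Box f(\vec p)$ and gives $\Box\vec p$ the values $\vec x$. From left to right, use the one-world reflexive model with $\vec p=\vec x$. From right to left, note that the assignment satisfies $\mathrm{Cl}_f$. Only $O(\ell+m)$ atoms are relevant, and the condition on them has a circuit of size $O(\ell+m)$. ∎

## 4 Separating logics by length of derivations

To pass from closure principles to arbitrary theorems, we need a way to draw conclusions about all of an agent's alternatives at once.

Let $\Sigma$ be a finite list of formulas, and call its entries and their negations *literals*. A vector $t\in\{0,1\}^\Sigma$ gives values to the literals. Given a list $P_a$ of pairs of literals $(\alpha_i,\beta_i)$, write $tR_au$ if $t(\alpha_i)\le u(\beta_i)$ for all $i$. For $S,H\subseteq\{0,1\}^\Sigma$, put
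$$[S,H]_a:=\{t\mid \text{every } u\in S \text{ with } tR_au \text{ lies in } H\}.$$

**Lemma 4.1.** *Suppose $S(\Sigma)$ and all $\alpha_i\to\Box_a\beta_i$ have been derived in $\mathsf L$. Then $[S,H]_a(\Sigma)\to\Box_aH(\Sigma)$ can be derived in $\ell_{\mathsf L}(\mathrm{Cl}_f)+O(|P_a|+1)$ further lines, where $f$ is the monotone function*
$$f(\vec z):=\forall u\,\Big(u\in S\wedge\bigwedge_i\big(z_i\le u(\beta_i)\big)\to u\in H\Big).$$

*Proof.* The antecedent $[S,H]_a(\Sigma)$ is tautologically equivalent to $f(\vec\alpha)$. By monotonicity, the given implications yield $f(\vec\alpha)\to f(\Box_a\vec\beta)$. An instance of $\mathrm{Cl}_f$ leads from there to $\Box_af(\vec\beta)$. Finally, $S(\Sigma)\wedge f(\vec\beta)\to H(\Sigma)$ is a tautology, as we see by taking $u$ to be the vector of values of $\Sigma$. So $\Box_af(\vec\beta)\to\Box_aH(\Sigma)$ costs $O(1)$ lines. ∎

Our main theorem classifies the whole cube.

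**Theorem 4.2.** *Let $n$ and $d$ denote the size and modal depth of a theorem $\varphi$.*

1. *In group III, every theorem has a derivation with $O((d+1)^2n^2)$ lines, and hence with $O(n^4)$ lines.*
2. *In group II, every theorem has a derivation with $n^{O(d+1)}$ lines. For either logic $\mathsf L$ of this group, the following are equivalent:*
   - *$\mathsf L$ has short derivations;*
   - *$\ell_{\mathsf L}$ is polynomially bounded on the agent-alternating theorems of $\mathsf K$;*
   - *$\mathrm{PSPACE}\subseteq\mathrm{NP}/\mathrm{poly}$.*
3. *In group I, an infinite family of theorems of $\mathsf K$ of modal depth one requires $2^{n^{\Omega(1)}}$ lines.*
4. *For agent-alternating $\varphi$ and $\mathsf L\in\{\mathsf{K4},\mathsf{K5}\}$, we have $\ell_{\mathsf K}(\varphi)=O((d+1)\,\ell_{\mathsf L}(\varphi))$. The same holds for $\mathsf{KD}$ and $\mathsf L\in\{\mathsf{KD4},\mathsf{KD5}\}$.*

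*Proof.* Proposition 4.3 gives the upper bounds in (1) and (2), and Proposition 4.4 completes (2). Parts (3) and (4) are Propositions 4.5 and 4.6. ∎

Thus the five logics that [5] identifies with $\mathsf K$ on agent-alternating formulas come apart on those very formulas. The logics $\mathsf K$, $\mathsf{K4}$, and $\mathsf{K5}$ remain polynomially equivalent. Both $\mathsf{K45}$ and $\mathsf{KB}$ are exponentially faster on some formulas, and $\mathsf{KB}$ is superpolynomially faster than $\mathsf{K45}$ unless $\mathrm{PSPACE}\subseteq\mathrm{NP}/\mathrm{poly}$.

**Proposition 4.3 (Upper bounds).** *The bounds $O((d+1)^2n^2)$ for group III and $n^{O(d+1)}$ for group II hold. If $\mathrm{PSPACE}\subseteq\mathrm{NP}/\mathrm{poly}$, then the logics of group II have short derivations.*

*Proof.* We carry out $d$ rounds of Pratt's elimination of types [15] inside the logic. Let $\varphi$ be a theorem of $\mathsf L$. Let $\Sigma$ list the subformulas of $\varphi$ and of the formulas $\Box_a\bot$. A *type* is a vector $t\in\{0,1\}^\Sigma$ that respects the Boolean connectives, has $t(\Box_a\bot)=0$ if $\mathsf L$ proves $\mathsf D$, and has $t(\Box_a\psi)\le t(\psi)$ if $\mathsf L$ proves $\mathsf T$. For each $\Box_a\psi\in\Sigma$, put into $P_a$:

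- $(\Box_a\psi,\psi)$;
- $(\neg\psi,\neg\Box_a\psi)$, if $\mathsf L$ proves $\mathsf B$;
- $(\Box_a\psi,\Box_a\psi)$ and $(\neg\Box_a\psi,\neg\Box_a\psi)$, if $\mathsf L$ proves $\mathsf 4$ and $\mathsf 5$.

For each pair $(\alpha,\beta)$, the formula $\alpha\to\Box_a\beta$ costs $O(1)$ lines. Let $S_0$ be the set of types. Let $S_{k+1}$ consist of the types $t$ such that, whenever $t(\Box_a\psi)=0$, some $u\in S_k$ has $tR_au$ and $u(\psi)=0$.

*Claim: every $t\in S_d$ has $t(\varphi)=1$.*

Build a tree whose root has level $0$ and label $t$. A node $w$ of level $h<d$ with label $t_w$ receives one $a$-child labeled $u$ for each agent $a$ and each $u\in S_{d-h-1}$ with $t_wR_au$. If $\mathsf L$ proves $\mathsf 4$ and $\mathsf 5$, we make an exception, as in the agent-alternating unraveling of [5]: an $a$-child receives no $a$-children. Letters are interpreted by the labels, and accessibility for $a$ is defined as follows.

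- For $\mathsf{KB}$, $\mathsf{KDB}$, and $\mathsf{KTB}$, take the symmetric closure of the $a$-child relation. Add loops at level $d$, and add them everywhere for $\mathsf{KTB}$.
- For $\mathsf{K45}$ and $\mathsf{KD45}$, if $w$ has $a$-children, then $w$ and each of these children see exactly these children. For $\mathsf{KB5}$ and $\mathsf{S5}$, they all see $w$ as well. A node that neither is nor has an $a$-child sees only itself at level $d$, and sees nothing at other levels.

If $\mathsf L$ proves $\mathsf D$, the condition on $\Box_a\bot$ supplies $a$-children wherever the construction permits them. So in every case the frame is a frame for $\mathsf L$.

Successors of a node $w$ lie at most one level beyond $w$. Moreover, if $w$ has level less than $d$, then
$$t_w(\Box_a\psi)=1\quad\text{iff}\quad t_{w'}(\psi)=1\text{ for all $a$-successors }w'\text{ of }w.$$
To see this, note that when $\mathsf L$ proves $\mathsf 4$ and $\mathsf 5$, an $a$-child has the same $a$-successors and the same values on $\Box_a$-formulas as its parent. So in that case we may assume $w$ is not an $a$-child. The direction from right to left now follows from the definition of $S_{k+1}$. From left to right, the first kind of pair handles edges to children, and the second handles edges to the parent. Loops are handled by the $\mathsf T$ condition, except in $\mathsf{KB5}$. There, a node with a loop has an $a$-child, which inherits $\Box_a\psi$, so the second kind of pair gives $t_w(\psi)=1$.

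By induction on $\psi\in\Sigma$, it follows that $w\models\psi$ iff $t_w(\psi)=1$, provided the depth of $\psi$ plus the level of $w$ is at most $d$. By soundness $\varphi$ is true at the root, which proves the claim.

Thus $S_d(\Sigma)\to\varphi$ is a tautology, and it remains to derive $S_d(\Sigma)$. The formula $S_0(\Sigma)$ costs $O(n)$ lines. Given $S_k(\Sigma)$, apply Lemma 4.1 for each $\Box_a\psi\in\Sigma$, with $S=S_k$ and $H=\{u\mid u(\psi)=1\}$. This yields
$$[S_k,H]_a(\Sigma)\to\Box_a\psi.$$
These $O(n)$ lines and $S_0(\Sigma)$ tautologically imply $S_{k+1}(\Sigma)$. In all, we use $O(dn)$ closure principles, for functions $f$ defined from the sets $S_k$ with $k<d$.

To estimate their cost, observe that $t\in S_{k+1}$ iff $t$ is a type and for every bit vector $e$ there is a $u$ with the following property: if $e$ marks exactly one boxed formula $\Box_a\psi\in\Sigma$, and $t(\Box_a\psi)=0$, then $tR_au$, $u(\psi)=0$, and $u\in S_k$. Apart from one positive occurrence of $S_k$, the matrix has a circuit of size $O(n)$. Hence $\mathrm{qua}(S_k)=O((k+1)n)$ and $\mathrm{qua}(f)=O(dn)$. Proposition 3.2 now gives the bound for group III. If $\mathrm{PSPACE}\subseteq\mathrm{NP}/\mathrm{poly}$, then $\mathrm{con}(f)$ is polynomial in $n$, which gives short derivations in group II.

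Alternatively, guessing a separate $u$ for each boxed formula gives an existentially quantified circuit for $S_k$ of size $O(n)^{k+1}$. So $\mathrm{con}(f)=n^{O(d)}$ unconditionally. ∎

**Proposition 4.4 (Lower bound for $\mathsf 4$ with $\mathsf 5$).** *If $\ell_{\mathsf{K45}}$ or $\ell_{\mathsf{KD45}}$ is polynomially bounded on the agent-alternating theorems of $\mathsf K$, then $\mathrm{PSPACE}\subseteq\mathrm{NP}/\mathrm{poly}$.*

*Proof.* By (F1), it suffices to treat $\mathsf{KD45}$. Let
$$\Phi(p_1,\dots,p_m)=Q_1p_{m+1}\cdots Q_kp_{m+k}\,\mu$$
be a quantified Boolean formula with $k\ge1$. We use an alternating version of Ladner's encoding [13]. Let $a_1,a_2,\dots$ alternate between two agents $a$ and $b$. Put $\tau_k:=\mu$. For $j<k$, writing $c=a_{j+1}$ and $q=p_{m+j+1}$, put
$$\tau_j:=\bigwedge_{i\le m+j}\big((p_i\to\Box_cp_i)\wedge(\neg p_i\to\Box_c\neg p_i)\big)\wedge(\Diamond_cq\circ\Diamond_c\neg q)\wedge\Box_c\tau_{j+1},$$
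where $\circ$ is $\wedge$ if $Q_{j+1}=\forall$ and $\vee$ otherwise. Write $\tau^a_\Phi$ for $\tau_0$ when $a_1=a$, and $\tau^b_\Phi$ when $a_1=b$. Note that $\tau^a_\Phi$ is a Boolean combination of $\vec p=p_1,\dots,p_m$ and formulas beginning with $\Box_a$.

By downward induction on $j$, a world satisfying $\tau_j$ satisfies $Q_{j+1}p_{m+j+1}\cdots Q_kp_{m+k}\,\mu$. Conversely, if $\Phi(\vec x)$ is true, then $\tau_0\wedge(\vec p=\vec x)$ holds at the root of the tree of a winning strategy. Adding loops where an agent has no successor makes this model serial without affecting $\tau_0$. The formula is agent-alternating, and $\mathsf{KD}$ and $\mathsf{KD45}$ have the same agent-alternating theorems [5, Proposition 3.7]. So it is also satisfiable in a $\mathsf{KD45}$ model.

Let $\Phi'$ be the prenex form of $\neg\Phi$. Then
$$\chi:=\neg(\tau^a_\Phi\wedge\tau^b_{\Phi'})$$
is an agent-alternating theorem of $\mathsf K$, of size polynomial in $|\Phi|$. Take an $\ell$-line $\mathsf{KD45}$ derivation of $\chi$ and its sets $\Gamma_c$ from (F3). We claim that
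$$\Phi(\vec x)\text{ is true}\quad\text{iff}\quad\text{some assignment with }\vec p=\vec x\text{ satisfies }\Gamma_a\cup\{\tau^a_\Phi\}.$$
If $\Phi(\vec x)$ is true, a world of a $\mathsf{KD45}$ model supplies the assignment. Suppose instead that $\Phi(\vec x)$ is false and that such an assignment $v$ exists. A world of a $\mathsf{KD45}$ model supplies an assignment $v'$ with $\vec p=\vec x$ satisfying $\Gamma\cup\{\tau^b_{\Phi'}\}$. Follow $v$ on formulas beginning with $\Box_a$, and follow $v'$ on all other atoms. The resulting assignment satisfies $\Gamma$, $\tau^a_\Phi$, and $\tau^b_{\Phi'}$. This is impossible, since $\Gamma$ tautologically implies $\chi$.

So $\Phi$ has an existentially quantified circuit of size $O(\ell+|\chi|)$. Every PSPACE language is defined at each input length by some $\Phi$ of polynomial size, and the proposition follows. ∎

**Proposition 4.5 (Lower bound for group I).** *Part (3) of Theorem 4.2 holds.*

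*Proof.* We use Hrubeš's formulas [9]. Let $\vec p$ encode a graph on $N$ vertices, and let $k=\lfloor\sqrt N\rfloor$. Let $\alpha(\vec p,\vec r)$ say that $\vec r$ encodes a $(k+1)$-clique, and let $\beta(\vec p,\vec s)$ say that $\vec s$ does not encode a proper $k$-coloring. Then $\alpha(\Box\vec p,\vec r)\to\Box\beta(\vec p,\vec s)$ has size polynomial in $N$. It follows in $\mathsf K$ from the closure principle for the clique function. By Alon and Boppana [1], a monotone circuit that accepts all graphs with a $(k+1)$-clique and rejects all $k$-colorable graphs has size $2^{N^{\Omega(1)}}$. Now apply Proposition 3.3. ∎

**Proposition 4.6 (Removing $\mathsf 4$ or $\mathsf 5$ alone).** *Part (4) of Theorem 4.2 holds.*

*Proof.* Take an $\ell$-line derivation of $\varphi$ in $\mathsf L$. Call a formula *$a$-given* if it is a tautological consequence of the satisfiable set $\bigcup_{b\ne a}\Gamma_b$. Define a map $\psi\mapsto\psi^a$ that commutes with the Boolean connectives and fixes letters and formulas beginning with $\Box_b$ for $b\ne a$. The remaining clause depends on the logic:

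- if $\mathsf L$ has $\mathsf 4$, then $(\Box_a\psi)^a:=\psi^a$;
- if $\mathsf L$ has $\mathsf 5$, then $(\Box_a\psi)^a:=\top$ if $\psi^a$ is $a$-given, and $\bot$ otherwise.

In both cases the modal axioms for $a$ become tautologies, and $(\Box_a\psi)^a$ is $a$-given whenever $\psi^a$ is. By induction, $\lambda^a$ is $a$-given for every line $\lambda$.

Let $\mathrm{tr}_0$ erase all boxes. Let $\mathrm{tr}_{k+1}$ fix letters, commute with the Boolean connectives, and satisfy
$$\mathrm{tr}_{k+1}(\Box_a\psi):=\Box_a\mathrm{tr}_k(\psi^a).$$
Put $\gamma:=\bigwedge\Gamma$. Then $\mathrm{tr}_0(\gamma)$ is a tautology, since $\gamma$ is valid on the one-world reflexive frame.

From $\mathrm{tr}_k(\gamma)$ we can derive $\mathrm{tr}_{k+1}(\gamma)$ in $O(\ell)$ lines without $\mathsf 4$ or $\mathsf 5$. Indeed, whenever $\psi^a$ is $a$-given, $\mathrm{tr}_{k+1}(\Box_a\psi)$ follows by PL and Nec. This handles the conclusions of Nec. It also handles $\neg\Box_a\psi\to\Box_a\neg\Box_a\psi$, because either $\psi^a$ or $(\neg\Box_a\psi)^a$ is $a$-given. Instances of $\mathsf 4$ become tautologies, and instances of K and $\mathsf D$ become instances of the same schemata.

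After $d$ rounds we obtain $\mathrm{tr}_d(\gamma)$, and hence $\mathrm{tr}_d(\varphi)$ by (F3). As $\varphi$ is agent-alternating of depth $d$, we have $\mathrm{tr}_d(\varphi)=\varphi$. ∎

## 5 Adding common knowledge

Does $\mathsf{S5}$ keep its short derivations in the presence of a common knowledge operator $C$? Let $E\varphi$ abbreviate $\bigwedge_a\Box_a\varphi$. The system $\mathsf{CS5}$ extends $\mathsf{S5}$ by the schema $C\varphi\to E(\varphi\wedge C\varphi)$ and the *induction rule*: from $\varphi\to E(\psi\wedge\varphi)$, infer $\varphi\to C\psi$. It is sound and complete for partition models, where $C$ ranges over the connected component of the current world [6].

Facts (F1) and (F2) still apply. In particular, any instance of a fixed validity costs $O(1)$ lines, as does passing from $\psi\to\psi'$ to $C\psi\to C\psi'$ or from $\psi$ to $C\psi$.

**Theorem 5.1.** *$\mathsf{CS5}$ has short derivations if and only if $\mathrm{PSPACE}=\mathrm{EXP}$.*

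*Proof.* The two directions are Propositions 5.2 and 5.5. ∎

**Proposition 5.2 (Upper bound).** *If $\mathrm{PSPACE}=\mathrm{EXP}$, then $\mathsf{CS5}$ has short derivations.*

*Proof.* Let $\varphi$ be a theorem of size $n$, and let $\Sigma$ list its subformulas. A type now respects the Boolean connectives and satisfies $t(\Box_a\psi)\le t(\psi)$ and $t(C\psi)\le t(\psi)$. Let $P_a$ contain $(\chi,\chi)$ and $(\neg\chi,\neg\chi)$ for each $\chi\in\Sigma$ beginning with $\Box_a$ or $C$. Then $R_a$ is an equivalence relation, and the implications required by Lemma 4.1 cost $O(1)$ lines each.

For a set $S$ of types, let $N_\psi(S)$ consist of those $t\in S$ such that every type reachable from $t$ within $S$ along the relations $R_a$ gives $\psi$ the value $1$. Let $S_0$ contain all types. Let $S_{k+1}$ consist of those $t\in S_k$ such that:

- if $t(\Box_a\psi)=0$, then some $u\in S_k$ has $tR_au$ and $u(\psi)=0$;
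- if $t(C\psi)=0$, then $t\notin N_\psi(S_k)$.

There are at most $2^n$ types, so the sequence has stabilized at $S_\infty:=S_{2^n}$. In the partition model on $S_\infty$, induction on $\psi\in\Sigma$ gives $t\models\psi$ iff $t(\psi)=1$. Hence $S_\infty(\Sigma)\to\varphi$ is a tautology.

We cannot afford exponentially many rounds. Instead, we use binary search to name the last round whose outcome is common knowledge. We define formulas $\rho_1,\dots,\rho_n$ recursively. Let $k_i:=\sum_{j\le i}\rho_j2^{n-j}$, regarded as a number depending on the truth values of $\rho_1,\dots,\rho_i$. For such an expression $e$, let $\theta(e)$ be the Boolean combination of $\Sigma$ and these $\rho_j$ which says that the vector of values of $\Sigma$ lies in $S_e$. Put
$$\rho_{i+1}:=C\,\theta(k_i+2^{n-i-1}).$$
For $i=0,\dots,n$, we derive
$$\theta(k_i)\qquad\text{and}\qquad C\,\theta(k_i+2^{n-i})\to S_\infty(\Sigma).\tag{$*_i$}$$
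For $i=0$ this costs $O(n)$ lines. For the step, let $\mu:=\theta(k_i+2^{n-i-1})$ and $\nu:=\theta(k_i+2^{n-i})$. Up to tautological equivalence,
$$\theta(k_{i+1})=(C\mu\wedge\mu)\vee(\neg C\mu\wedge\theta(k_i)),\qquad \theta(k_{i+1}+2^{n-i-1})=(C\mu\wedge\nu)\vee(\neg C\mu\wedge\mu).$$
So $(*_{i+1})$ follows from $(*_i)$ in $O(1)$ lines, using $C\mu\to\mu$ and the valid schema
$$C\big((C\mu\wedge\nu)\vee(\neg C\mu\wedge\mu)\big)\to C\nu.$$

By $(*_n)$, it remains to derive $\theta(k_n+1)$ from $\theta(k_n)$. Append $\rho_1,\dots,\rho_n$ to $\Sigma$, so that vectors are pairs $(t,k)$. Since each $\rho_j$ begins with $C$, we may add $(\rho_j,\rho_j)$ and $(\neg\rho_j,\neg\rho_j)$ to every $P_a$. The relations then preserve $k$. Apply Lemma 4.1 with $S=\{(t,k)\mid t\in S_k\}$ as follows.

- For $\Box_a\psi\in\Sigma$, take $H=\{(t,k)\mid t(\psi)=1\}$. This gives $[S,H]_a(\Sigma,\vec\rho)\to\Box_a\psi$.
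- For $C\psi\in\Sigma$, take $H=\{(t,k)\mid t\in N_\psi(S_k)\}$, and put $\eta:=H(\Sigma,\vec\rho)$. We have $H\subseteq[S,H]_a$ for every $a$, and $\eta\to\psi$ is a tautology. This gives $\eta\to E(\psi\wedge\eta)$, and hence $\eta\to C\psi$.

These lines and $\theta(k_n)$ tautologically imply $\theta(k_n+1)$. The $O(n)$ functions $f$ involved can be computed uniformly from $\varphi$ in time $2^{O(n)}$. If $\mathrm{PSPACE}=\mathrm{EXP}$, then $\mathrm{qua}(f)$ is polynomial in $n$ for each of them, and Proposition 3.2 completes the proof. ∎

For the converse, we must extract a polynomial-space algorithm from a derivation whose lines may be far too large to read.

Fix an agent $a$. A *rooted model* is a connected partition model with a world $w$ that is alone in its $a$-cell. Let $Z$ be a set of formulas beginning with $\Box_a$ or $C$. Truth *under $Z$* is defined by the usual recursion, with two exceptions: $\Box_a\psi$ is true at $w$ iff it belongs to $Z$, and $C\psi$ is true at any world iff it belongs to $Z$.

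Call $\Box_a\psi$ *correct under $Z$* if $\psi$ is true at $w$ under $Z$. Call $C\psi$ correct under $Z$ if $\psi$ is true everywhere under $Z$. A set $Z$ is *sound* if its members are correct under $Z$, and *safe* if its members are correct under every set.

**Lemma 5.3.** *Let $\pi$ be an $\ell$-line $\mathsf{CS5}$ derivation, and let $\Theta$ be a finite set of formulas beginning with $\Box_a$ or $C$. There is a table of size polynomial in $\ell+|\Theta|$ from which a fixed polynomial-space algorithm computes, for any $Z_0\subseteq\Theta$, a set $Z\supseteq Z_0$ with the following property. In every rooted model in which $Z_0$ is safe, $Z$ is sound and all lines of $\pi$ are true everywhere under $Z$. The algorithm refers to formulas by index only.*

*Proof.* Axiomatize $\mathsf{S5}$ by K, $\mathsf T$, and $\mathsf 5$, and write $\Box$ for $\Box_a$. We make a list of *requirements* on $Z$. First require $\eta\in Z$ for each $\eta\in Z_0$. Then go through $\pi$ in order and add the following.

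| Line | Requirement |
|---|---|
| $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$ | if $\Box(\varphi\to\psi),\Box\varphi\in Z$, then $\Box\psi\in Z$ |
| $\neg\Box\varphi\to\Box\neg\Box\varphi$ | if $\Box\varphi\notin Z$, then $\Box\neg\Box\varphi\in Z$ |
| $\Box\varphi$, by Nec | $\Box\varphi\in Z$ |
| $C\varphi\to E(\varphi\wedge C\varphi)$ | if $C\varphi\in Z$, then $\Box(\varphi\wedge C\varphi)\in Z$ |
| $\varphi\to C\psi$, by the induction rule | if $\Box(\psi\wedge\varphi)\in Z$, then $C\psi\in Z$ |

Fix a rooted model in which $Z_0$ is safe.

*Claim 1: if $Z$ is sound and meets the requirements of an initial segment of $\pi$, then the lines of that segment are true everywhere under $Z$.*

Use induction on the lines. Tautologies and modus ponens are immediate. So are K, $\mathsf T$, $\mathsf 5$, and Nec in any cell where the box has its usual meaning. For $\Box$ at $w$, the axiom $\mathsf T$ holds by soundness, and the other three hold by the requirements. If $C\varphi\in Z$, then $\varphi\wedge C\varphi$ is true everywhere. Together with its requirement, this verifies the axiom for $C$.

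For the induction rule, suppose $\varphi\to E(\psi\wedge\varphi)$ is true everywhere and $\varphi$ is true somewhere. Then $\psi\wedge\varphi$ spreads along every edge, where soundness covers the $a$-loop at $w$. By connectedness it is true everywhere. The premise at $w$ now gives $\Box(\psi\wedge\varphi)\in Z$, and hence $C\psi\in Z$.

*Claim 2: if $Z$ is sound, the formula demanded by its first unmet requirement is correct under $Z$.*

For members of $Z_0$, this is safety. For the first and fourth rows it follows from soundness, and for the second from the definition of truth at $w$. For the two rules, the premise is true everywhere by Claim 1. This settles Nec. For the induction rule, soundness makes $\varphi$ true at $w$, so $\psi$ spreads everywhere as above.

Enumerate the formulas in $\Theta$ and in the requirements as $\eta_1,\dots,\eta_r$, in order of nondecreasing size. The table records the requirements from $\pi$ and the members of $\Theta$ by their indices. The algorithm starts with $Z=\varnothing$. While some requirement is unmet, it takes the first one, adds the demanded formula $\eta_j$ to $Z$, and deletes every $\eta_i$ with $i>j$.

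Each step increases the characteristic vector of $Z$ lexicographically. So the algorithm halts, using polynomial space. Each step also preserves soundness. For $i\le j$, the correctness of $\eta_i$ depends only on which formulas smaller than $\eta_i$ belong to $Z$, and this has not changed. Thus the retained formulas stay correct, and $\eta_j$ is correct by Claim 2. At the end all requirements are met, and Claim 1 applies. ∎

The lemma first supplies the remaining part of Theorem 3.1.

**Proposition 5.4 (Extracting quantified circuits).** *For monotone $f$ with $m$ arguments, $\mathrm{qua}(f)$ is bounded by a fixed polynomial in $\ell_{\mathsf{CS5}}(\mathrm{Cl}_f)+m$.*

*Proof.* Let $\Theta=\{\Box p_1,\dots,\Box p_m,\Box f(\vec p)\}$. On input $\vec x$, run the algorithm with $Z_0=\{\Box p_i\mid x_i=1\}$. This set is safe in the one-world model with $\vec p=\vec x$. If $f(\vec x)=1$, then monotonicity and the truth of $\mathrm{Cl}_f$ give $\Box f(\vec p)\in Z$. If $f(\vec x)=0$, then soundness excludes this. So $f$ is computed in polynomial space, with the table as advice. ∎

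**Proposition 5.5 (Lower bound).** *If $\mathsf{CS5}$ has short derivations, then $\mathrm{PSPACE}=\mathrm{EXP}$.*

*Proof.* Let $X\in\mathrm{EXP}$. Then $X$ is decided by an alternating polynomial-space machine [3]. Give the machine binary branching, strictly alternating moves, and a clock. For each input length we obtain a game on $\{0,1\}^N$, with $N$ polynomial, in which every play from every position terminates. The game is described by polynomial-time constructible propositional formulas $\mathit{end}(\vec u)$, $\mathit{win}(\vec u)$, and $g_{i,j}(\vec u)$, where $g_{i,j}$ gives bit $j$ of the position $g_i(\vec u)$ reached by move $i\in\{0,1\}$. The value for the player to move is determined by
$$\mathrm{val}(\vec u)=\begin{cases}\mathit{win}(\vec u)&\text{if }\mathit{end}(\vec u),\\ \neg\mathrm{val}(g_0(\vec u))\vee\neg\mathrm{val}(g_1(\vec u))&\text{otherwise.}\end{cases}\tag{$\dagger$}$$
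Membership in $X$ is given by the value of the initial position. So it suffices to compute $\mathrm{val}$ in polynomial space.

Take an agent $b\ne a$ and letters $\vec u,v,e,s$. Put $\varepsilon_b:=e$ and $\varepsilon_a:=\neg e$. For $c\in\{a,b\}$, put $\mu_{c,0}:=\neg\varepsilon_c\wedge\neg s$ and $\mu_{c,1}:=\neg\varepsilon_c\wedge s$. Let $\mathit{step}_c$ be the conjunction of $v\leftrightarrow\Diamond_c(\neg\varepsilon_c\wedge\neg v)$ and, for all $i$ and $j$,
$$\Diamond_c\mu_{c,i},\qquad g_{i,j}\to\Box_c(\mu_{c,i}\to u_j),\qquad \neg g_{i,j}\to\Box_c(\mu_{c,i}\to\neg u_j).$$
Define
$$\gamma:=\big(\mathit{end}\to(v\leftrightarrow\mathit{win})\big)\wedge\bigwedge_{c\in\{a,b\}}\big(\neg\mathit{end}\wedge\varepsilon_c\to\mathit{step}_c\big).$$
At a world satisfying $\mathit{step}_c$, the $c$-alternatives satisfying $\neg\varepsilon_c$ carry exactly the positions $g_0(\vec u)$ and $g_1(\vec u)$. So if $\gamma$ holds throughout a model, induction on the longest remaining play shows that $v=\mathrm{val}(\vec u)$ at every world. Hence
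$$\omega:=\Big(C\gamma\wedge\bigwedge_j(\Box_au_j\vee\Box_a\neg u_j)\Big)\to(\Box_av\vee\Box_a\neg v)$$
is a theorem of polynomial size. Apply Lemma 5.3 to a short derivation of $\omega$, with $\Theta$ consisting of $C\gamma$ and the displayed $\Box_a$-formulas.

Given a position $\vec x$, let $Z_0$ contain $C\gamma$ and, for each $j$, the formula $\Box_au_j$ if $x_j=1$ or $\Box_a\neg u_j$ if $x_j=0$. Consider the game tree with root $w$ at position $\vec x$. At each node, let $\vec u$ record the position, $v$ its value, and $s$ the last move (arbitrarily at $w$). Let $e$ hold at even levels. Each nonterminal node forms a cell with its two children, for $b$ at even levels and for $a$ at odd levels. All other cells are singletons.

This is a rooted model in which $\gamma$ is true everywhere. It remains so under any $Z$: the formula $\gamma$ has depth one and contains no $C$, and at $w$ its $\Box_a$-subformulas are guarded by the false formula $\varepsilon_a$. So $Z_0$ is safe. For the computed set $Z$, the truth of $\omega$ at $w$ puts $\Box_av$ or $\Box_a\neg v$ in $Z$. By soundness, $\Box_av\in Z$ iff $\mathrm{val}(\vec x)=1$.

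Thus one table of polynomial size lets the algorithm compute $\mathrm{val}$ at all positions. As in Karp and Lipton [12], we can find a suitable table in polynomial space. Try each table in turn and test whether its answers satisfy $(\dagger)$ at every position. Some table passes, and any table that passes computes $\mathrm{val}$. Hence $X\in\mathrm{PSPACE}$. ∎

## 6 Discussion

The results of [5] show that certain introspection axioms can be dropped from arguments for agent-alternating conclusions. Theorem 4.2 gives the price of dropping them. For $\mathsf 4$ or $\mathsf 5$ alone, it is small. For $\mathsf 4$ and $\mathsf 5$ together, or for $\mathsf B$, it can be exponential. Knowledge behaves similarly. The logics $\mathsf T$, $\mathsf{S4}$, $\mathsf{KTB}$, and $\mathsf{S5}$ agree on formulas in which no agent's box lies in its own scope [5, Theorem 4.6]. The formulas of Proposition 4.5 are of this kind, and they separate the first two logics exponentially from the last two.

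Our upper bounds concern the number of lines, and individual lines may be exponentially large. This is presumably unavoidable. If every theorem of multi-agent $\mathsf{S5}$ had a derivation with polynomially many symbols, then guessing the derivation and checking its tautologies would give $\mathrm{PSPACE}=\Sigma_2^p$. The lower bounds show that the measure is nevertheless far from trivial, since they hold however large the lines are.

We have treated the operator $C$ only over $\mathsf{S5}$, and the corresponding question for common belief over $\mathsf{KD45}$ remains. Theorems 4.2 and 5.1 suggest the condition $\mathrm{EXP}\subseteq\mathrm{NP}/\mathrm{poly}$, but we have not proved this. It would also be interesting to classify systems in which different agents satisfy different axioms.

## References

[1] N. Alon & R. B. Boppana (1987): *The monotone circuit complexity of Boolean functions*. Combinatorica 7(1), pp. 1–22.

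[2] O. Beyersdorff & J. Pich (2016): *Understanding Gentzen and Frege systems for QBF*. In: Proceedings of LICS 2016, pp. 146–155.

[3] A. K. Chandra, D. C. Kozen & L. J. Stockmeyer (1981): *Alternation*. Journal of the ACM 28(1), pp. 114–133.

[4] S. A. Cook & R. A. Reckhow (1979): *The relative efficiency of propositional proof systems*. Journal of Symbolic Logic 44(1), pp. 36–50.

[5] Y. Ding, W. H. Holliday & C. Zhang (2019): *When do introspection axioms matter for multi-agent epistemic reasoning?* In: Proceedings of TARK 2019. arXiv:1907.09101.

[6] R. Fagin, J. Y. Halpern, Y. Moses & M. Y. Vardi (1995): *Reasoning About Knowledge*. MIT Press.

[7] J. Y. Halpern & Y. Moses (1992): *A guide to completeness and complexity for modal logics of knowledge and belief*. Artificial Intelligence 54(3), pp. 319–379.

[8] P. Hrubeš (2007): *Lower bounds for modal logics*. Journal of Symbolic Logic 72(3), pp. 941–958.

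[9] P. Hrubeš (2009): *On lengths of proofs in non-classical logics*. Annals of Pure and Applied Logic 157(2–3), pp. 194–205.

[10] E. Jeřábek (2009): *Substitution Frege and extended Frege proof systems in non-classical logics*. Annals of Pure and Applied Logic 159(1–2), pp. 1–48.

[11] E. Jeřábek (2023): *On the proof complexity of logics of bounded branching*. Annals of Pure and Applied Logic 174(1). arXiv:2004.11282.

[12] R. M. Karp & R. J. Lipton (1980): *Some connections between nonuniform and uniform complexity classes*. In: Proceedings of STOC 1980, pp. 302–309.

[13] R. E. Ladner (1977): *The computational complexity of provability in systems of modal propositional logic*. SIAM Journal on Computing 6(3), pp. 467–480.

[14] G. Lakemeyer & Y. Lespérance (2012): *Efficient reasoning in multiagent epistemic logics*. In: Proceedings of ECAI 2012, pp. 498–503.

[15] V. R. Pratt (1979): *Models of program logics*. In: Proceedings of FOCS 1979, pp. 115–122.

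[16] L. J. Stockmeyer & A. R. Meyer (1973): *Word problems requiring exponential time*. In: Proceedings of STOC 1973, pp. 1–9.

## A Charging for propositional reasoning

A *Frege system* for $\mathsf L$ replaces the set of all tautologies by finitely many propositional axiom schemata. The lower bounds of Propositions 4.4 and 4.5 apply to it unchanged. The upper bounds show why an unconditional lower bound like Hrubeš's will be hard to obtain outside group I. Beyersdorff and Pich [2] found an analogous barrier for quantified Boolean formulas.

**Proposition A.1.** *Let $\mathsf L$ be in group II or III. If the number of lines needed in the Frege system for $\mathsf L$ is not polynomially bounded, then either $\mathrm{PSPACE}\not\subseteq\mathrm P/\mathrm{poly}$ or classical extended Frege is not polynomially bounded.*

*Proof.* Suppose that $\mathrm{PSPACE}\subseteq\mathrm P/\mathrm{poly}$ and that extended Frege is polynomially bounded. The Boolean functions used in Proposition 4.3 have quantified circuits of polynomial size, as do the intermediate functions $g$ in Proposition 3.2. So they all have ordinary circuits of polynomial size. In the $\mathsf{K45}$ case, we may therefore take the list $\vec y$ to be empty.

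Represent each function by the formula that unfolds its circuit. Substituting $\delta,\neg\delta$ for two letters throughout a derivation increases its number of distinct subformulas by at most the number of subformulas of $\neg\delta$. So the derivation constructed in Proposition 4.3 has polynomially many distinct subformulas.

Each tautology in that derivation is thus an instance of the unfolding of a tautologous circuit of polynomial size. Introduce a letter for each gate. The statement that the gate equations imply the output has an extended Frege proof of polynomial size, and hence a Frege proof with polynomially many lines [4]. Substitute the corresponding subformulas for the letters. The gate equations become instances of $q\leftrightarrow q$ and can be discharged in polynomially many lines. Doing this for every tautology gives a Frege derivation with polynomially many lines. ∎
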